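\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[sort]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\def\b{\beta}
\def\l{\lambda}
\def\a{\alpha}
\def\d{\delta}
\def\e{\epsilon}
\def\R{\mathbb{R}}
\def\s{\mathbf{s}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[Sign patterns in the sparse group lasso]{Worst-case sign patterns in the line search and solution path of the sparse group lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Signed Single Line Search (SSLS) algorithm of Foygel and Drton updates a group of $q$ coefficients in the sparse group lasso by trying up to $3^q$ sign vectors. We show that following the signs along the line search improves this worst case by exactly a factor of three: the search can meet $3^{q-1}$ sign vectors, and never more. When the group has condition number at most $\kappa$, for any fixed $\kappa>1$, the worst case is $2^q$ up to a polynomial factor. For arbitrary group sizes, we find the exact maximum number of sign vectors that occur as the group penalty varies. The formula contains Mairal and Yu's count for the lasso as a special case. Finally, we show that the solution path can have exponentially more sign changes than there are sign vectors. With $p$ covariates in groups of two, one coefficient can change sign $13^{p/2-1}$ times.
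\end{abstract}

\maketitle

\section{Introduction}

Let $y\in\R^n$ be a response vector, and let the columns of $X=(X_1\ \dots\ X_K)\in\R^{n\times p}$ be divided into groups of sizes $p_1,\dots,p_K$. For penalties $\l_1,\l_2>0$, the sparse group lasso \citep{friedman,simon} estimates the regression coefficients by minimizing
\begin{equation}\label{eqn:SGL}
L_1(\b)=\tfrac12\|y-X\b\|_2^2+\l_1\sum_{k=1}^K\|\b_k\|_2+\l_2\|\b\|_1\;\;.
\end{equation}
\citet{foygel} observed that, once the signs within a group are known, the exact update of that group reduces to a search for one scalar, its $2$-norm. Their Signed Single Line Search (SSLS) algorithm finds the signs by enumeration, which may take $3^q$ attempts for a group of size $q$. They suggest that the sign vectors could be tried in a better order.

The line search itself supplies a natural order. Every trial value of the norm determines a coefficient vector, whose signs are known explicitly when the trial value is small. One can therefore increase the trial value and revise the signs whenever they change. This amounts to following the solution for one group as $\l_1$ decreases with $\l_2$ fixed. Our first result counts the sign vectors on such a path exactly, for any number of groups.

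\begin{theorem}\label{thm:count}
Fix $\l_2>0$ and group sizes $p_1\leq\dots\leq p_K$. Let $\mathcal{S}(X,y)$ be the set of sign vectors of all minimizers of~(\ref{eqn:SGL}), over all $\l_1>0$. Then
$$\max_{n,X,y}|\mathcal{S}(X,y)|=1+\sum_{k=1}^K3^{\,p_k+p_{k+1}+\dots+p_K-1}\;\;,$$
and the maximum is attained with a square invertible $X$.
\end{theorem}

When every group is a single covariate, the right side is $(3^p+1)/2$, the worst case found by \citet{mairal} for the lasso. When there is one group, the theorem gives $3^{q-1}$ nonzero sign vectors. The upper bound comes from the combinatorics of intersecting families, and it holds for any convex loss.

We prove two further results. The first concerns nearly orthonormal groups. An orthonormal group needs just one sign vector, but a group arbitrarily close to orthonormal can need $2^{q-1}$, and the base $2$ is correct whenever the condition number is subexponential in $q$. The second concerns the length of the path. The lasso never returns to a sign vector that it has left, so its path has at most $3^p$ pieces. We show that this bound fails for the sparse group lasso by a factor exponential in $K$, for every group size $q\geq2$.

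Section~\ref{section:PriorWork} reviews earlier work. Section~\ref{section:line} treats the line search within one group, and Section~\ref{section:path} treats paths with several groups. Section~\ref{section:Discussion} describes the scope of the results and some open questions. Proofs are collected in the Appendix (Section~\ref{section:Appendix}).

\section{Prior work}\label{section:PriorWork}

Two lines of work are relevant, one on exact updates for a single group and one on the length of solution paths.

\subsection{Exact group updates}

With the other groups held fixed, an update finds the minimizer $\hat\a\in\R^q$ of
\begin{equation}\label{eqn:block}
Q_1(\a)=\tfrac12\|b-A\a\|_2^2+\l_1\|\a\|_2+\l_2\|\a\|_1\;\;.
\end{equation}
For $\l_2=0$, the reduction to a scalar equation is due to \citet{puig} and, independently, to \citet{foygel}. For $\l_2>0$, write $\{\cdot\}_{\l_2}$ for entrywise soft thresholding at level $\l_2$. Then $\hat\a=0$ exactly when $\|\{A^Tb\}_{\l_2}\|_2\leq\l_1$ \citep{friedman}. Otherwise, the SSLS algorithm picks a sign vector $\s$ with support $J$, sets
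\begin{equation}\label{eqn:signed}
\a_J=\left(A_J^TA_J+r^{-1}\l_1I\right)^{-1}\left(A_J^Tb-\l_2\s_J\right),\qquad\a_{J^c}=0\;\;,
\end{equation}
and solves $\|\a\|_2=r$ using a spectral decomposition of $A_J^TA_J$. The choice of $\s$ is correct if $\a$ has sign vector $\s$ and $|A_j^T(b-A\a)|\leq\l_2$ for all $j\notin J$.

\begin{remark}
Theorem~5 of \citet{foygel} prints the last condition as $|\{A_j^T(b-A\a)\}_{\l_2}|\leq\l_1$, which is too weak. For $A=I_2$, $b=(3,\frac32)$ and $\l_1=\l_2=1$, it accepts $\a=(1,0)$, whereas $\hat\a$ is a positive multiple of $(2,\frac12)$. We use the subgradient condition given above.
\end{remark}

\citet{yu} avoid the enumeration by solving a strongly convex problem at each trial value of a scalar. They prove that the resulting scalar equation is monotone, and solve it by bracketing. Up to a change of parameter, their inner solutions form the curve studied in Section~\ref{section:line}.

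\subsection{Lengths of solution paths}

\citet{gartner} construct exponentially long paths for support vector machines. \citet{mairal} show that a lasso path has exactly $(3^p+1)/2$ linear pieces in the worst case. Their upper bound uses two facts: each sign vector occupies an interval, and no two nonzero sign vectors on a path are opposite. Their lower bound adds one covariate at a time, in such a way that the old path is traversed three times. Our constructions adapt this idea of repeated traversal, which goes back to \citet{klee}.

The curve of Section~\ref{section:line} is also the path of the elastic net \citep{zou} as the ridge penalty varies and the $\ell_1$ penalty stays fixed. \citet{balcan} analyze the dependence of the elastic net on its penalties by allowing for all $3^q$ sign vectors. The example of \citet{mairal} varies the $\ell_1$ penalty, so it does not apply to this curve. We know of no earlier sharp count for the curve, and of no sparse group lasso path that is longer than the worst lasso path.

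\section{The line search for a single group}\label{section:line}

The upper bounds rest on a consequence of convexity. We say that two sign vectors \emph{intersect} if they have the same nonzero entry in some position.

\begin{lemma}\label{lem:intersect}
Let $F:\R^p\to\R$ be convex, and let $\ell,\ell'>0$. Suppose that $\b$ and $\b'$ minimize $F(\b)+\ell\sum_k\|\b_k\|_2$ and $F(\b)+\ell'\sum_k\|\b_k\|_2$, respectively. If $\b$ and $\b'$ have the same nonempty set of nonzero groups, then their sign vectors intersect.
\end{lemma}

For $r>0$, define
$$\a(r)=\arg\min_{\a}\left\{\tfrac12\|b-A\a\|_2^2+\frac{\l_1}{2r}\|\a\|_2^2+\l_2\|\a\|_1\right\}\;\;.$$
This is the vector~(\ref{eqn:signed}), computed with the signs that are correct for the trial value $r$. It vanishes for all $r$ if $\|A^Tb\|_\infty\leq\l_2$, and for no $r$ otherwise. Comparing subgradient conditions shows that, for $\a\neq0$,
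\begin{equation}\label{eqn:equiv}
\a=\a(r)\ \Leftrightarrow\ \a\text{ minimizes~(\ref{eqn:block}) with $\l_1$ replaced by }\ell=\l_1\|\a\|_2/r\;\;.
\end{equation}
When $\hat\a\neq0$, the search ends at $\hat r=\|\hat\a\|_2$, where $\a(\hat r)=\hat\a$. The norm of a minimizer cannot increase with the penalty on that norm. Hence $\ell>\l_1$ in~(\ref{eqn:equiv}) implies $r<\|\a\|_2\leq\hat r$.

\begin{theorem}\label{thm:line}
Fix $q\geq1$ and $\l_1,\l_2>0$. Then:
\begin{itemize}
\item[i.] For all $A$ and $b$, the vectors $\a(r)$, $r>0$, have at most $3^{q-1}$ distinct sign vectors and at most $2^{q-1}$ distinct supports.
\item[ii.] For some invertible $A\in\R^{q\times q}$ and some $b$, they have $3^{q-1}$ distinct sign vectors on $0<r<\hat r$.
\end{itemize}
\end{theorem}

If $A^TA=I$, then every $\a(r)$ is a positive multiple of $\{A^Tb\}_{\l_2}$, and the signs never change. The next theorem shows that this simplicity is lost under arbitrarily weak correlation. Let $\kappa(A)$ denote the ratio of the largest to the smallest eigenvalue of $A^TA$.

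\begin{theorem}\label{thm:kappa}
Fix $q\geq1$, $\l_1,\l_2>0$ and $\kappa>1$. Then:
\begin{itemize}
\item[i.] For some $A$ with unit columns and $\kappa(A)<\kappa$, and some $b$, the vectors $\a(r)$ have $2^{q-1}$ distinct supports on $0<r<\hat r$.
\item[ii.] If $\kappa(A)\leq\kappa$, then for every $b$ the vectors $\a(r)$, $r>0$, have at most $4\kappa q^{5/2}\,2^{q-1}$ distinct sign vectors.
\end{itemize}
\end{theorem}

The consequence for the SSLS algorithm is immediate.

\begin{corollary}
Suppose that the SSLS algorithm tries sign vectors in the order in which they first appear in $\a(r)$ as $r$ increases. In the worst case, one update tries exactly $3^{q-1}$ sign vectors. The worst-case number of spectral decompositions is exactly $2^{q-1}$, even among groups that are arbitrarily close to orthonormal.
\end{corollary}

\section{The solution path for several groups}\label{section:path}

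With several groups, Lemma~\ref{lem:intersect} applies separately to each set of nonzero groups. The upper bound in Theorem~\ref{thm:count} then comes from the following count.

\begin{lemma}\label{lem:families}
Let $q_1\leq\dots\leq q_m$, and write $V_q=\{-1,0,1\}^q\setminus\{0\}$. If every two members of $U\subset V_{q_1}\times\dots\times V_{q_m}$ intersect, then
$$|U|\leq3^{q_1-1}\prod_{k=2}^m\left(3^{q_k}-1\right)\;\;.$$
\end{lemma}

For $m=1$, this follows from the classical bound on intersecting families of sequences \citep{berge}. The step to several factors uses a theorem of \citet{toth} on products of graphs.

The extremal paths are easy to describe. Number the covariates group by group, and call a sign vector \emph{admissible} if it is zero, or if its first nonzero entry is $+1$ and is the first entry of a group. The number of admissible vectors is the quantity in Theorem~\ref{thm:count}, and we construct data for which all of them occur.

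We now turn from distinct sign vectors to sign changes. We say that a real function \emph{alternates $m$ times} if it takes nonzero values of alternating sign at $m+1$ increasing arguments. Besides paths with $\l_2$ fixed, we consider paths with $\l_1/\l_2$ fixed, as used by \citet{simon}.

\begin{theorem}\label{thm:changes}
Let $q\geq2$, $K\geq1$ and $0<\gamma<1/7$, and put
$$M=3^{q-2}\left(4\cdot3^{q-1}+1\right)^{K-1}\;\;.$$
Then:
\begin{itemize}
\item[i.] There are $y$ and a square invertible $X$, with $K$ groups of size $q$, for which one coefficient of the minimizer of~(\ref{eqn:SGL}) alternates $M$ times along the ray $\l_1=\gamma\l_2$.
\item[ii.] With one additional group of size one, the same can happen as $\l_1$ varies with $\l_2$ fixed.
\end{itemize}
\end{theorem}

For $p=qK$ we have $M\geq(4/3)^{K-1}3^{p-2}$. When $q=2$, $M=13^{p/2-1}$ grows faster than $3.6^p$. Thus some sign vector is visited exponentially many times. The gain over the lasso comes from a single group of size two.

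\begin{example}\label{ex:thirteen}
Let $0<\gamma<1/7$, and for $t\in\R$ let $\a(t)$ minimize
$$\tfrac12\a^TG\a-tc^T\a+\gamma\|\a\|_2+\|\a\|_1,\qquad G=\begin{pmatrix}13&5\\5&2\end{pmatrix},\quad c=\begin{pmatrix}2\\1\end{pmatrix}\;\;.$$
Then some linear function of $(t,\a(t))$ alternates $6$ times on $t>0$, and hence $13$ times on $\R$.
\end{example}

Without the $2$-norm, the curve $\a(t)$ would have at most nine linear pieces, allowing at most nine alternations. The four extra ones arise because $\|\a(t)\|_2$ first falls and then rises as $\a(t)$ crosses the positive quadrant. The example is verified in the proof of Theorem~\ref{thm:changes}.

\section{Discussion}\label{section:Discussion}

Following the line search removes two thirds of the SSLS enumeration in the worst case, and no more. Good conditioning reduces the base of the exponential from $3$ to $2$, and Theorem~\ref{thm:kappa} shows that meeting $3^{q-1}$ sign vectors requires $\kappa(A)\geq(3/2)^{q-1}/(4q^{5/2})$. Over a whole solution path, a method that stops at every sign change can make exponentially more stops than there are sign vectors.

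These lower bounds concern methods that follow the signs. They do not show that the convex problem~(\ref{eqn:block}) is hard, and a bracketing method such as that of \citet{yu} can pass over many sign changes in one step. The examples also rely on widely separated scales, so they should not be read as descriptions of typical data.

Our counts of distinct sign vectors are exact, but Theorem~\ref{thm:changes} is only a lower bound. We do not know whether $13$ is the largest possible base for groups of two, or whether the restriction on $\gamma$ can be removed. It also remains open whether the number of sign changes in a single line search, counting returns to earlier sign vectors, is $O(3^q)$.

\section{Appendix}\label{section:Appendix}

We first prove Lemmas~\ref{lem:intersect} and~\ref{lem:families} and two lemmas needed for the constructions. The theorems are then restated in brief and proved in order.

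\begin{proof}[Proof of Lemma~\ref{lem:intersect}]
Let $S$ be the common set of nonzero groups. By optimality, $-\ell u\in\partial F(\b)$ and $-\ell'u'\in\partial F(\b')$ for vectors $u,u'$ with $u_k=\b_k/\|\b_k\|_2$ and $u'_k=\b'_k/\|\b'_k\|_2$ for $k\in S$. Since $\partial F$ is monotone,
$$0\geq(\ell u-\ell'u')^T(\b-\b')=\sum_{k\in S}\left[\ell\|\b_k\|_2+\ell'\|\b'_k\|_2-\left(\frac{\ell}{\|\b_k\|_2}+\frac{\ell'}{\|\b'_k\|_2}\right)\b_k^T\b'_k\right]\;\;.$$
Hence $\b_k^T\b'_k>0$ for some $k$, and some coordinate has the same nonzero sign in $\b$ and $\b'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:families}]
Make $V_q$ a graph by joining vectors that do not intersect. In a product of graphs, join two vertices if they are joined in every factor. Then $U$ is an independent set in $V_{q_1}\times\dots\times V_{q_m}$. Write $N(T)$ for the set of vertices with a neighbor in $T$. Call a graph \emph{$\nu$-expanding} if $|N(I)|\geq\nu|I|$ for every independent set $I$.

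We first show that $V_q$ is $(2-3^{1-q})$-expanding. Identify $\{-1,0,1\}$ with $\mathbb{Z}_3$. Let $I$ be nonempty and independent, and put $N_0=N(I)\cup\{0\}$. For $\sigma\in\{-1,1\}^q$, a vector $\s$ differs from $\s\pm\sigma$ in every position. Therefore $I$, $I+\sigma$ and $I-\sigma$ are disjoint, and the last two lie in $N_0$. This gives $|N_0|\geq2|I|$. If the inequality is strict, then $|N(I)|\geq2|I|$. If equality holds, then
$$I\cup N_0=I\cup(I+\sigma)\cup(I-\sigma)\quad\text{for every }\sigma\;\;,$$
so $I\cup N_0$ is invariant under translation by every $\sigma$. These vectors generate $\mathbb{Z}_3^q$. Hence $|I|=3^{q-1}$, and $|N(I)|=2|I|-1=(2-3^{1-q})|I|$.

Next, for $\nu\geq1$, a product of two $\nu$-expanding graphs is $\nu$-expanding. This is the result of \citet{toth}, and we include a proof. For any vertex set $T$ in a $\nu$-expanding graph, the set $T\setminus N(T)$ is independent and its neighbors lie in $N(T)\setminus T$. Thus
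\begin{equation}\label{eqn:expand}
|N(T)\setminus T|\geq\nu\,|T\setminus N(T)|\;\;.
\end{equation}
Let $I$ be independent in the product, and let $Z=N(I)$. Let $W$ consist of all pairs obtained from a member of $I$ by replacing its first component with a neighbor. Then $Z$ is obtained from $W$ in the same way through the second component. Applying~(\ref{eqn:expand}) in each fiber gives $|W\setminus I|\geq\nu|I\setminus W|$ and $|Z\setminus W|\geq\nu|W\setminus Z|$. Since $I\cap Z=\emptyset$ and $\nu\geq1$,
$$|Z|\geq|Z\cap W|+\nu|W\setminus Z|\geq|W\setminus I|+\nu|W\cap I|\geq\nu|I|\;\;.$$

The full product is therefore $\nu$-expanding with $\nu=2-3^{1-q_1}\geq1$. As $U$ and $N(U)$ are disjoint, $(1+\nu)|U|\leq\prod_k(3^{q_k}-1)$. The lemma follows because $1+\nu=(3^{q_1}-1)/3^{q_1-1}$.
\end{proof}

Multiplying the response and both penalties by a positive constant preserves signs, so from now on we normalize $\l_2=1$. For a positive definite $G$ and a group penalty $\ell\geq0$, the \emph{problem $(G,c)$} is to minimize
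$$\tfrac12\b^TG\b-c^T\b+\Omega(\b),\qquad\Omega(\b)=\ell\sum_k\|\b_k\|_2+\|\b\|_1\;\;.$$
Up to a constant, this is~(\ref{eqn:SGL}) with $X=G^{1/2}$, $y=G^{-1/2}c$ and $\l_1=\ell$. The solution is unique and continuous in $(G,c,\ell)$. It is characterized by $g\in\partial\Omega(\b)$, where $g=c-G\b$. For a group that is zero, this condition reads $\|\{g_k\}_1\|_2\leq\ell$.

When $\ell=0$ we speak of the \emph{lasso $(G,c)$}. It has sign vector $\s$ \emph{strictly} if its solution has sign vector $\s$ and $|g_j|<1$ whenever $\s_j=0$. This property persists under small changes of $G$ and $c$.

\begin{lemma}\label{lem:scales}
Fix $\ell\geq0$ and any grouping of the coordinates of $\R^{m_0}\times\R^{m_1}$. Let $G_0$ and $G_1$ be positive definite, let $B\in\R^{m_1\times m_0}$, and put
$$G^\e=\begin{pmatrix}G_0&B^T\\B&\e^{-1}G_1\end{pmatrix}\;\;.$$
For small $\e>0$, $G^\e$ is positive definite. Write the solution of the problem $(G^\e,(c_0,c_1))$ as $(x_\e,\e w_\e)$, with $g=(g_x,g_w)$. Let $x$ solve the problem $(G_0,c_0)$ with the induced grouping. Then, as $\e\to0$:
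\begin{itemize}
\item[a.] $x_\e\to x$, $g_x\to c_0-G_0x$, and $w_\e$ stays bounded.
\item[b.] $w_\e$ solves the lasso $(G_1,\,c_1-Bx_\e-\ell u_\e)$ for some $u_\e$ with $\|u_\e\|_\infty\leq1$. If all coordinates form one group and $x\neq0$, then $u_\e\to0$.
\item[c.] If no group meets both factors, then $w_\e$ solves the problem $(G_1,\,c_1-Bx_\e)$.
\end{itemize}
\end{lemma}

\begin{proof}
The Schur complement $G_0-\e B^TG_1^{-1}B$ is positive definite for small $\e$. Optimality means that
\begin{equation}\label{eqn:scales}
\begin{pmatrix}g_x\\g_w\end{pmatrix}=\begin{pmatrix}c_0\\c_1\end{pmatrix}-\begin{pmatrix}G_0&\e B^T\\B&G_1\end{pmatrix}\begin{pmatrix}x_\e\\w_\e\end{pmatrix}\in\partial\Omega(x_\e,\e w_\e)\;\;.
\end{equation}
Subgradients of $\Omega$ are bounded, and the matrix in~(\ref{eqn:scales}) has an invertible limit. Hence $(x_\e,w_\e)$ is bounded. The graph of $\partial\Omega$ is closed, so at any limit point $\bar x$ of $x_\e$, the vector $c_0-G_0\bar x$ is a subgradient of $\Omega(\cdot,0)$. Thus $\bar x=x$, which proves (a).

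Parts (b) and (c) are read from the second row of~(\ref{eqn:scales}), since the subdifferential of a norm is unchanged by positive scaling of its argument. Here $u_\e$ is the second part of a subgradient of the sum of the group norms. For a single nonzero group it equals $\e w_\e/\|(x_\e,\e w_\e)\|_2$.
\end{proof}

Each use of Lemma~\ref{lem:scales} below takes limits at only finitely many parameter values, so one small $\e$ serves for all of them. Part (a) of the next lemma is a version of the construction of \citet{mairal}, arranged so that part (b) holds as well.

\begin{lemma}\label{lem:construction}
For every division of $\{1,\dots,m\}$ into consecutive groups, there are a positive definite $G$ and a vector $c$ with the following properties.
\begin{itemize}
\item[a.] For every $\s\in\{-1,0,1\}^m$, there is $t_{\s}\in(-1,1)$ such that the lasso $(G,t_{\s}c)$ has sign vector $\s$ strictly.
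\item[b.] For every admissible $\s$, there is a group penalty $\ell_{\s}>0$ at which the solution of the problem $(G,c)$ has sign vector $\s$. If $\s$ vanishes on the first group, then the part $g_1$ of $g$ in that group satisfies $\|\{g_1\}_1\|_2<\ell_{\s}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $m=1$, take $G=1$ and $c=2$. Now consider a division of $\{0,1,\dots,m\}$, and let $(G,c)$ be given by induction for the division that it induces on $\{1,\dots,m\}$. Choose $\eta>0$ such that, for every $\s$, the lasso $(G,c')$ has sign vector $\s$ strictly whenever $\|c'-t_{\s}c\|_\infty<\eta$. Choose $\d\in(0,\eta)$ so small that
$$(1+\d)|t_{\s}|<1,\qquad\d<\ell_{\s},\qquad\d^2+\|\{g_1\}_1\|_2^2<\ell_{\s}^2\;\;.$$
The first inequality is required for all $\s$, the second for admissible $\s$, and the third for admissible $\s$ that vanish on the first group. The new data are $G^\e$ and $(c_0,c_1)$ from Lemma~\ref{lem:scales}, with $\e$ small and
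$$G_0=1,\qquad G_1=G,\qquad B=2c/\d,\qquad c_0=1+\d,\qquad c_1=c\;\;.$$

To prove (a), take $\ell=0$ and the linear term $t(c_0,c_1)$. Then $x=\{(1+\d)t\}_1$, and $w_\e$ solves a lasso with matrix $G$ whose linear term tends to $\tau(t)c$, where $\tau(t)=t-2x/\d$. Put $\theta=1/(1+\d)$. At $t=-1,-\theta,\theta,1$, the function $\tau$ equals $1,-\theta,\theta,-1$. It therefore takes every value $t_{\s}$ on each of the three open intervals between these points. On the first interval $x<0$, and on the third $x>0$. On the second, $|g_x|$ tends to $(1+\d)|t|<1$, which forces $x_\e=0$ for small $\e$. Hence $(-1,\s)$, $(0,\s)$ and $(1,\s)$ all occur strictly.

To prove (b), first consider $(1,\s)$, where $\s$ is arbitrary. Take $\ell=\d(1+t_{\s})/2\in(0,\d)$. Then $x=\d-\ell>0$ and $c_1-Bx=t_{\s}c$. Since $\|\ell u_\e\|_\infty\leq\d<\eta$, Lemma~\ref{lem:scales}(b) shows that $w_\e$ has sign vector $\s$ for small $\e$.

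The other admissible vectors have the form $(0,\s)$, where $\s$ is admissible. Moreover, $\s$ vanishes on the first old group unless $\{0\}$ is itself a group. Take $\ell=\ell_{\s}$, and let $w$ be the old solution. At the point $(0,\e w)$, the vector $g_w$ equals the old vector $g$, while $\{g_x\}_1\to\d$. By the choice of $\d$, the optimality condition for the first new group holds with strict inequality for small $\e$. The conditions for all other groups are unchanged. Hence $(0,\e w)$ is the new solution.
\end{proof}

\noindent
{\bf Theorem \ref{thm:count}}
{\it For $p_1\leq\dots\leq p_K$, the maximum of $|\mathcal{S}(X,y)|$ is $1+\sum_k3^{p_k+\dots+p_K-1}$, and it is attained with a square invertible $X$.}

\begin{proof}
Apply Lemma~\ref{lem:intersect} with $F(\b)=\frac12\|y-X\b\|_2^2+\l_2\|\b\|_1$. The members of $\mathcal{S}(X,y)$ with a given nonempty set $S$ of nonzero groups intersect pairwise. Using Lemma~\ref{lem:families}, and sorting the sets $S$ by their smallest element $k$, we obtain
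$$|\mathcal{S}(X,y)|\leq1+\sum_{k=1}^K3^{p_k-1}\sum_{T\subset\{k+1,\dots,K\}}\ \prod_{j\in T}(3^{p_j}-1)=1+\sum_{k=1}^K3^{p_k+\dots+p_K-1}\;\;.$$
The right side is the number of admissible sign vectors, so Lemma~\ref{lem:construction}(b) gives equality.
\end{proof}

\noindent
{\bf Theorem \ref{thm:line}}
{\it The curve $\a(r)$ has at most $3^{q-1}$ sign vectors and $2^{q-1}$ supports. For some invertible $A$ and some $b$, it has $3^{q-1}$ sign vectors on $0<r<\hat r$.}

\begin{proof}
The upper bounds are trivial if $\a(r)\equiv0$. Otherwise, by~(\ref{eqn:equiv}) and Lemma~\ref{lem:intersect}, the sign vectors intersect pairwise. Lemma~\ref{lem:families} bounds their number by $3^{q-1}$. A set and its complement cannot both be supports, so there are at most $2^{q-1}$ supports.

For the lower bound with $q=1$, take $A=1$ and $b=2+\l_1$. For $q\geq2$, take $(G,c)$ from Lemma~\ref{lem:construction} with $m=q-1$. Apply Lemma~\ref{lem:scales}, with all $q$ coordinates in one group, to
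$$G_0=1,\qquad G_1=G,\qquad B=2c,\qquad c_0=2+\l_1,\qquad c_1=c\;\;.$$
For $\s\in\{-1,0,1\}^{q-1}$, let $\ell=\l_1+(1+t_{\s})/2$. Then $x=(1-t_{\s})/2>0$, $c_1-Bx=t_{\s}c$, and $u_\e\to0$. For small $\e$, the solution therefore has sign vector $(1,\s)$. Since $\ell>\l_1$, this solution equals $\a(r)$ for some $r<\hat r$.
\end{proof}

\noindent
{\bf Theorem \ref{thm:kappa}}
{\it Let $\kappa>1$. For some $A$ with unit columns and $\kappa(A)<\kappa$, and some $b$, the curve $\a(r)$ has $2^{q-1}$ supports on $0<r<\hat r$. Whenever $\kappa(A)\leq\kappa$, it has at most $4\kappa q^{5/2}2^{q-1}$ sign vectors.}

\begin{proof}
Write $G=A^TA$, $c=A^Tb$ and $\mu=\l_1/r$, so that $\a=\a(r)$ solves the lasso $(G+\mu I,c)$.

For the lower bound, restrict $\mu$ to $[\frac12,1]$. By induction on $q$, we construct $G$, $c$ and an affine function $h(\a)=h_0+a^T\a$ with three properties:
\begin{itemize}
\item $G$ is positive definite, with unit diagonal and condition number less than $\kappa$;
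\item $\mu\|\a\|_2>\l_1$ throughout, so that $r<\hat r$;
\item for every $\s\in\{1\}\times\{0,1\}^{q-1}$, there is a closed interval $I_{\s}$ of values of $\mu$ on which the sign vector is strictly $\s$ and $h(\a)$ takes both signs.
\end{itemize}
For $q=1$, take $G=1$, $c=1+4\l_1$ and $h(\a)=\a-\frac52\l_1$. Then $\a=4\l_1/(1+\mu)$, and the properties hold. For the inductive step, put
$$G'=\begin{pmatrix}G&-\eta a\\-\eta a^T&1\end{pmatrix},\qquad c'=\begin{pmatrix}c\\1+\eta h_0\end{pmatrix}\;\;,$$
and call the new solution $(\a',z)$. It tends to $(\a,0)$ uniformly in $\mu$ as $\eta\to0$. Fix $\eta>0$ so small that the first two properties hold for the new data, the third holds for the coordinates $\a'$, and $\eta|h(\a')|<2$. Writing $h$ for $h(\a')$, the last optimality condition gives
$$(1+\mu)z=\{1+\eta h\}_1=\eta\max\{h,0\}\;\;.$$
Thus $z>0$ where $h>0$. Where $h<0$, we have $z=0$, and the last entry of $g$ is $1+\eta h\in(-1,1)$.

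Choose $\zeta>0$ such that $h$ takes values above $2\zeta$ and below $-2\zeta$ on every $I_{\s}$. The affine function $h'=3z/\eta-h-\zeta$ satisfies
$$\tfrac12|h|-\zeta\leq h'\leq|h|-\zeta\;\;.$$
By continuity, $I_{\s}$ contains a closed interval on which $h>0$ and $|h|$ takes values both below $\zeta$ and above $2\zeta$. It also contains such an interval on which $h<0$. These serve as $I_{(\s,1)}$ and $I_{(\s,0)}$ for the function $h'$, completing the induction.

For the upper bound, rescale $G$ and $\mu$ so that the eigenvalues of $G$ lie in $[1,\kappa]$. The eigenvalues of $H=(1+\mu)(G+\mu I)^{-1}$ then lie in $[1/\kappa,1]$. Put $v=Hc$ and $g=c-(G+\mu I)\a$. Optimality says that $g\in[-1,1]^q$, and that
$$v-Hg=(1+\mu)\a$$
lies in the normal cone of this cube at $g$. Let $\bar v$ be $v$ with each entry truncated to $[-\sqrt q,\sqrt q]$. If $v_j>\sqrt q$, then $\|Hg\|_\infty\leq\sqrt q$ gives $\a_j>0$, $g_j=1$ and $\bar v_j-(Hg)_j\geq0$. The case $v_j<-\sqrt q$ is symmetric. Hence $\bar v-Hg$ lies in the same normal cone. Writing $\Delta$ for the difference between two values of $\mu$, monotonicity of the normal cone yields
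$$\kappa^{-1}\|\Delta g\|_2^2\leq\Delta g^TH\Delta g\leq\left(\|\Delta\bar v\|_2+\sqrt q\,\|\Delta H\|_{\mathrm{op}}\right)\|\Delta g\|_2\;\;.$$

Each $v_j$ is a ratio of polynomials in $\mu$ of degree at most $q$. It is therefore constant or takes each value at most $q$ times, so $\bar v_j$ has total variation at most $2q^{3/2}$. The matrix $H$ has fixed eigenvectors and monotone eigenvalues, so its total variation is at most $q$. The continuous curve $g(\mu)$ thus has length at most $3\kappa q^{5/2}$.

Cut this curve into at most $4\kappa q^{5/2}$ arcs of length at most one. On a single arc no coordinate of $\a$ takes both signs, since $g_j$ would have to move by $2$. The sign vectors on an arc are therefore determined by their supports, and Theorem~\ref{thm:line} allows at most $2^{q-1}$ of these.
\end{proof}

\noindent
{\bf Theorem \ref{thm:changes}}
{\it Let $q\geq2$ and $0<\gamma<1/7$. With $K$ groups of size $q$, a coefficient can alternate $M=3^{q-2}(4\cdot3^{q-1}+1)^{K-1}$ times along $\l_1=\gamma\l_2$. With one more group of size one, it can do so with $\l_2$ fixed.}

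\begin{proof}
Put $t=1/\l_2$. Along the ray, $t$ times the minimizer of~(\ref{eqn:SGL}) solves the problem $(G,tc)$ with $\ell=\gamma$, where $G=X^TX$ and $c=X^Ty$. The solution $\b(t)$ of this problem is defined for all real $t$, and is continuous and odd. By a \emph{contrast} we mean a function $h(t)=h_0t-a^T\b(t)$.

\smallskip
\emph{Step 1: one group of size two.} Take the data of Example~\ref{ex:thirteen}, and in this step let subscripts denote coordinates. A pair $(\a,g)$ with $g\in\partial\Omega(\a)$ satisfies $g+G\a=tc$ for some $t$ exactly when
$$2g_2-g_1=3\a_1+\a_2\;\;.$$
Define
$$\rho(\phi)=\frac{1+\gamma(2\sin\phi-\cos\phi)}{3\cos\phi+\sin\phi}\;\;.$$
The following four arcs consist of such pairs:
$$\begin{array}{lll}
\a=(0,0),&g=(2v,\,v),&0\leq v\leq\frac{1+\gamma}{2},\\[3pt]
\a=\left(\frac{2v-1-\gamma}{3},\,0\right),&g=(1+\gamma,\,v),&\frac{1+\gamma}{2}\leq v\leq1,\\[3pt]
\a=\rho(\phi)(\cos\phi,\,\sin\phi),&g=(1+\gamma\cos\phi,\,1+\gamma\sin\phi),&0\leq\phi\leq\frac\pi2,\\[3pt]
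\a=(0,\,2+2\gamma+v),&g=(-v,\,1+\gamma),&-1\leq v\leq1.
\end{array}$$
They join to form a simple curve. Since $t$ determines $(\a,g)$, it is strictly monotone along this curve, and the first arc shows that it increases from zero.

As $\gamma<1/7$, we have
$$2\gamma<\rho(0)=\frac{1-\gamma}{3},\qquad\rho'(0)=\frac{7\gamma-1}{9}<0,\qquad\rho(\tfrac\pi4)>\frac13,\qquad\rho(\tfrac\pi2)>1\;\;.$$
We can therefore choose $R\in(2\gamma,\rho(0))$ and $0<\phi_1<\phi_2<\pi/4$ with $\rho(\phi_1)<R<\rho(\phi_2)$. Because $g=tc-G\a$, the function
$$h=g_1-g_2-\frac{\gamma}{R}(\a_1-\a_2)$$
is a contrast. It is positive just after the start of the second arc. On the third arc,
$$h=\gamma(\cos\phi-\sin\phi)\left(1-\frac{\rho(\phi)}{R}\right)\;\;,$$
so its signs at $\phi=0,\phi_1,\phi_2,\pi/2$ are $-,+,-,+$. At the end of the fourth arc,
$$h=-2-\gamma+\frac{\gamma}{R}(3+2\gamma)<-\frac12\;\;.$$
Finally, $g$ is bounded, so $\a(t)=tG^{-1}c+O(1)=t(-1,3)+O(1)$, and $h>0$ for large $t$. Thus $h$ alternates six times, at positive arguments where $\a\neq0$. This verifies Example~\ref{ex:thirteen}. We also note that $\a_1$ alternates once on $t>0$.

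\smallskip
\emph{Step 2: one group of size $q$.} We claim that, for suitable data $(G,c)$, some contrast alternates $2\cdot3^{q-1}$ times at positive arguments where the solution is nonzero, and some coefficient alternates $3^{q-2}$ times on $t>0$. Step~1 is the case $q=2$.

To pass from $q$ to $q+1$, scale the contrast so that $|h|>2$ at the chosen arguments. Apply Lemma~\ref{lem:scales}, with all coordinates in one group, to
$$G_0=G,\qquad G_1=1,\qquad B=a^T,\qquad(c_0,c_1)=t(c,h_0)\;\;.$$
The old solution vanishes on $\{t:tc\in\partial\Omega(0)\}$, which is an interval containing zero. It is therefore nonzero from the first chosen argument onward. For these $t$, Lemma~\ref{lem:scales}(b) gives $w_\e\to\{h(t)\}_1$. The new coefficient thus alternates $2\cdot3^{q-1}$ times for small $\e$, which is more than required.

The new contrast $h_0t-a^Tx_\e-2w_\e$ tends to $h-2\{h\}_1$. As $h$ passes from a value above $2$, through $1$ and then $-1$, to a value below $-2$, this limit has signs $-,+,-,+$. The reverse passage is symmetric. Each alternation of $h$ therefore yields three, and the claim follows.

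\smallskip
\emph{Step 3: $K$ groups.} Let $(G,c)$ and $h$ be as in Step~2, and put $m=2\cdot3^{q-1}$. Suppose that $(G',c')$ has $K-1$ groups, and that a coefficient of its solution $\b'(t)$ alternates $M'$ times on $(0,T)$. Scale $h$ so that $|h|>T$ at its $m+1$ chosen arguments. Apply Lemma~\ref{lem:scales}, keeping the groups separate, to
$$G_0=G,\qquad G_1=G',\qquad B=c'a^T,\qquad(c_0,c_1)=t(c,h_0c')\;\;.$$
By part (c) of that lemma, we have the exact identity
$$w_\e(t)=\b'(\tau_\e(t)),\qquad\tau_\e(t)=h_0t-a^Tx_\e(t)\;\;.$$
The function $\tau_\e$ is continuous and vanishes at zero. For small $\e$, it is alternately above $T$ and below $-T$ at the chosen arguments. Hence there are $2m+1$ intervals in $t\geq0$, with disjoint interiors, on each of which it runs between $0$ and one of $\pm T$. Since $\b'$ is odd, the intermediate value theorem gives $M'$ alternations of the coefficient on each interval, and so $(2m+1)M'$ in all. Starting from Step~2, induction on $K$ proves part (i).

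\smallskip
\emph{Step 4: fixed $\l_2$.} Let $(G,c)$ now be the data from part (i), with a coefficient of alternating sign at $0<t_0<\dots<t_M<T$. Apply Lemma~\ref{lem:scales}, with the new coordinate as its own group, to
$$G_0=1,\qquad G_1=G,\qquad B=-Tc/\d,\qquad c_0=1+\gamma+\d,\qquad c_1=0\;\;.$$
At the decreasing group penalties $\ell_i=\gamma+\d(1-t_i/T)$, we have $x=\d t_i/T$ and $c_1-Bx=t_ic$. By parts (a) and (c) of the lemma, $w_\e$ tends to the solution of the problem $(G,t_ic)$ with group penalty $\ell_i$. This solution in turn tends to $\b(t_i)$ as $\d\to0$. Choosing first $\d$ and then $\e$ small preserves all $M+1$ signs, which proves part (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Balcan et~al.(2022)]{balcan}
M.-F. Balcan, M.~Khodak, D.~Sharma, and A.~Talwalkar.
Provably tuning the ElasticNet across instances.
In \emph{Advances in Neural Information Processing Systems 35}, 2022.

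\bibitem[Berge(1974)]{berge}
C.~Berge.
Nombres de coloration de l'hypergraphe $h$-parti complet.
In \emph{Hypergraph Seminar}, Lecture Notes in Mathematics 411. Springer, 1974.

\bibitem[Foygel and Drton(2010)]{foygel}
R.~Foygel and M.~Drton.
Exact block-wise optimization in group lasso and sparse group lasso for linear regression.
arXiv:1010.3320, 2010.

\bibitem[Friedman et~al.(2010)]{friedman}
J.~Friedman, T.~Hastie, and R.~Tibshirani.
A note on the group lasso and a sparse group lasso.
arXiv:1001.0736, 2010.

\bibitem[G\"artner et~al.(2012)]{gartner}
B.~G\"artner, M.~Jaggi, and C.~Maria.
An exponential lower bound on the complexity of regularization paths.
\emph{Journal of Computational Geometry}, 3:168--195, 2012.

\bibitem[Klee and Minty(1972)]{klee}
V.~Klee and G.~J. Minty.
How good is the simplex algorithm?
In \emph{Inequalities III}, pages 159--175. Academic Press, 1972.

\bibitem[Mairal and Yu(2012)]{mairal}
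J.~Mairal and B.~Yu.
Complexity analysis of the lasso regularization path.
In \emph{Proceedings of the 29th International Conference on Machine Learning}, 2012. arXiv:1205.0079.

\bibitem[Puig et~al.(2009)]{puig}
A.~T. Puig, A.~Wiesel, and A.~O. Hero.
A multidimensional shrinkage-thresholding operator.
In \emph{IEEE Workshop on Statistical Signal Processing}, 2009.

\bibitem[Simon et~al.(2013)]{simon}
N.~Simon, J.~Friedman, T.~Hastie, and R.~Tibshirani.
A sparse-group lasso.
\emph{Journal of Computational and Graphical Statistics}, 22:231--245, 2013.

\bibitem[T\'oth(2014)]{toth}
\'A.~T\'oth.
On the ultimate categorical independence ratio.
\emph{Journal of Combinatorial Theory, Series B}, 108:29--39, 2014.

\bibitem[Yu and Jin(2026)]{yu}
J.~Yu and B.~Jin.
Norm-equation methods for structured group-penalized regression.
arXiv:2611.25668, 2026.

\bibitem[Zou and Hastie(2005)]{zou}
H.~Zou and T.~Hastie.
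Regularization and variable selection via the elastic net.
\emph{Journal of the Royal Statistical Society, Series B}, 67:301--320, 2005.

\end{thebibliography}

\end{document}
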